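# Transformers Can Run Temporal Difference Learning In Context at the Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer is known to be able to perform one update of batch temporal difference learning (TD) per layer. We determine the best that $L$ layers can do. For discount factor $\gamma\ge1/2$ and feature condition number $\kappa$, the smallest normalized worst-case distance to the TD fixed point is, up to absolute constant factors,

$$q^{(3^L-1)/2},\qquad q=\frac{\rho+\gamma}{1+\rho\gamma},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The known weights cannot do better than order $q^L$. Two heads and width $4d+1$, for $d$ features, attain the optimal depth up to an additive constant. For bounded $\kappa$, so does the original single-head architecture.

## 1 Introduction

In in-context reinforcement learning (ICRL), a network with frozen weights improves its predictions by reading its experience in a new task. Wang et al. (2025a) gave a mechanism for this in policy evaluation. Their Theorem 1 exhibits weights under which a single-head linear transformer with $L$ layers outputs the $L$-th iterate of batch TD (Sutton, 1988) on the trajectory in its prompt.

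TD is slow when the horizon $1/(1-\gamma)$ is long or the features are badly conditioned. A network that spends a layer on each update must then be very deep. This leads to three questions.

- **(Q1)** How many TD updates fit in $L$ layers?
- **(Q2)** How close can $L$ layers get to the TD fixed point, by any algorithm?
- **(Q3)** How large must the layers be to reach the optimal depth?

First, we show that changing two blocks of the value matrix of Wang et al. (2025a), and rescaling the attention scores, raises the number of exact updates from $L$ to $2^L-1$. With a second head and $2d$ extra rows, the number is $(3^L-1)/2$. No linear transformer does more.

Second, and this is our main result, we answer (Q2) up to a factor of ten in the error, at every depth. The rate $q$ in the abstract combines the Chebyshev rate $\rho$ with the value iteration rate $\gamma$. The lower bound uses trajectories of deterministic Markov reward processes and allows any weights, width and number of heads. The matching upper bound comes from an accelerated form of batch TD that we construct. As a consequence, the depth needed for accuracy $\varepsilon$ is

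$$\log_3\frac{\sqrt\kappa\,\log(1/\varepsilon)}{1-\gamma}+O(1).$$

Third, we attain this depth with two heads and width $4d+1$. With one head and the original width $2d+1$, we lose $O(1+\log\kappa)$ layers, whatever the horizon, accuracy and dimension.

## 2 Related Works

(Q1) concerns constructions of in-context TD. Wang et al. (2025b) prove convergence of the construction of Wang et al. (2025a) as the depth grows, for tabular prompts with known dynamics. Later work treats chain of thought (Xie et al., 2026a), softmax attention (Xie et al., 2026b) and kernels (He et al., 2026). These constructions make one update per layer or per generated token. The closest result is that of Zhao et al. (2026), who study TD on compressed contexts and report that a query for the $k$-th iterate alone takes $\Theta(\log k)$ layers in their setting. We therefore do not claim the logarithmic order as new. Our Theorem 1 gives exact counts on the original prompt.

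Its underlying idea is Newton–Schulz iteration and the cubic variant of it. For in-context regression, related ideas appear in GD++ (von Oswald et al., 2023; Vladymyrov et al., 2024) and in Fu et al. (2023) and Giannou et al. (2024). Bounding depth through the polynomial degree of linear attention is also known (Gatmiry et al., 2024; see also Proposition 15 of arXiv:2612.06913).

(Q2) concerns the complexity of policy evaluation. Goyal and Grand-Clément (2023) and Li et al. (2023) prove lower bounds linear in the horizon for first-order methods. Our bound covers all polynomials in the empirical moments and gives the exact joint rate in $\gamma$ and $\kappa$. We know of no earlier occurrence of this rate in policy evaluation. Our upper bound follows the frequency-domain approach to iterative methods (Lessard et al., 2016), and its summation weights are of the type introduced by Babenko (1958).

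(Q3) is where the asymmetry of TD matters most. In regression, keys and queries can be the same vectors, so one head improves both at once. In TD they differ, because the fixed point is an instrumental variable estimate (Bradtke and Barto, 1996). Liang et al. (2024) compute such estimates in context by a gradient iteration. We instead use one layer to turn the problem into least squares. Our two-head network preconditions by an approximate inverse covariance, following Nedić and Bertsekas (2003).

## 3 Background

**Prompts and Batch TD.** Let $S_0,R_1,S_1,\dots,R_n,S_n$ be a trajectory of a Markov reward process with discount factor $\gamma<1$. Let $\phi_j\in\mathbb R^d$ be the feature of $S_j$, and let $\phi$ be the feature of the query state. The prompt is

$$Z_0=\begin{bmatrix}X\\X'\\y\end{bmatrix}=\begin{bmatrix}\phi_0&\cdots&\phi_{n-1}&\phi\\ \gamma\phi_1&\cdots&\gamma\phi_n&0\\R_1&\cdots&R_n&0\end{bmatrix}.$$

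Let $M=\operatorname{diag}(I_n,0)$. For matrices with $n+1$ columns, write $\langle F,F'\rangle=\frac1nFMF'^\top$. Define

$$U=X-X',\quad \Sigma=\langle X,X\rangle,\quad B=\langle X,X'\rangle,\quad A=\Sigma-B,\quad b=\langle X,y\rangle,\quad G=\langle Z_0,Z_0\rangle.$$

Batch TD(0) with preconditioner $C$ is

$$w_0=0,\qquad w_{k+1}=w_k+C(b-Aw_k).\tag{1}$$

When $A$ is invertible, the TD fixed point is $w_*=A^{-1}b$.

**Linear Transformers.** A layer with heads indexed by $h$ computes

$$Z_{l+1}=Z_l+\frac1n\sum_hP_{l,h}Z_lM\,(Z_l^\top Q_{l,h}Z_l).\tag{2}$$

The output is minus the bottom-right entry of $Z_L$. The prompt may first be padded on top with zero rows, which we call *memory rows*. The *original architecture* has one head and no memory rows. The output always has the form $\phi^\top\hat w$, where $\hat w$ depends on the prompt only through $G$ (Lemma 1).

Theorem 1 of Wang et al. (2025a) uses the original architecture with $P_l=\operatorname{diag}(0_{2d\times2d},1)$ and $Q_l=Q(C_l)$, where

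$$Q(C)=\begin{bmatrix}-C^\top&C^\top&0\\0&0&0\\0&0&0\end{bmatrix}.$$

It states that $\hat w$ is the result of $L$ updates (1), with preconditioner $C_l$ at step $l$.

**Accuracy.** When discussing accuracy we assume $\gamma\ge1/2$. For $\kappa>1$ and $\beta<1$, let $\mathcal P(\kappa,\beta)$ be the set of prompts, of any length, with

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \|\Sigma^{-1/2}B\Sigma^{-1/2}\|\le\beta,\qquad \langle y,y\rangle\le1,\qquad \tfrac18\Sigma\preceq\langle X',X'\rangle\preceq\Sigma.\tag{3}$$

Matrix norms are spectral norms. The number $\beta$ is an empirical discount factor. To see this, note that

$$\langle X',X'\rangle=\gamma^2\big(\Sigma+(\phi_n\phi_n^\top-\phi_0\phi_0^\top)/n\big).$$

If $S_n=S_0$, the second and fourth conditions therefore hold with $\beta=\gamma$, the second by Cauchy–Schwarz. For any trajectory with $\|\phi_j\|\le1$ and $n\ge\kappa/(1-\gamma)$, they follow from the first condition with $\beta=\gamma\sqrt{1+\kappa/n}\le\sqrt\gamma$.

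Write $\|w\|_\Sigma=\|\Sigma^{1/2}w\|$. On $\mathcal P(\kappa,\beta)$, Cauchy–Schwarz gives $\|\Sigma^{-1/2}b\|\le1$, so $\|w_*\|_\Sigma\le1/(1-\beta)$. We define the *error* of a transformer as

$$(1-\beta)\sup_{\mathcal P(\kappa,\beta)}\|\hat w-w_*\|_\Sigma.$$

This is the worst-case root mean square gap between its predictions and those of $w_*$ on the visited states, in units of the horizon. Finally, set

$$K_L=\frac{3^L-1}2,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q=\frac{\rho+\beta}{1+\rho\beta}.$$

## 4 Transformers Can Implement Exponentially Many TD(0) Updates

We begin with (Q1).

**Theorem 1 (Forward pass as many TD(0) updates).** *Fix $C\in\mathbb R^{d\times d}$, and let $w_k$ be given by (1).*

*(a) In the original architecture, take*

$$P_l=\begin{bmatrix}0&0&0\\-I_d/2&I_d/2&0\\0&0&1\end{bmatrix},\qquad Q_l=Q(2^lC).$$

*For every prompt and every $l$, the output after $l$ layers is $\phi^\top w_{2^l-1}$.*

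*(b) With two heads and $2d$ memory rows, there are weights whose output after $l$ layers is $\phi^\top w_{K_l}$, for every prompt and every $l$.*

*(c) Let $C=\alpha I$ with $\alpha\neq0$. If an $L$-layer linear transformer, with any width and number of heads, outputs $\phi^\top w_k$ on every prompt, then $k\le K_L$.*

The proof is in Appendix A.2. A TD update multiplies the bottom row of the embedding by a matrix $I-N$, where $N$ is formed from the attention scores. The earlier construction never changes the features behind these scores. In (a), a layer also updates the queries, which squares $I-N$. In (b), it updates both queries and keys, which cubes $I-N$.

## 5 Transformers Can Reach the TD Fixed Point at the Optimal Rate

**The Optimal Error.** Maximizing the number of updates does not settle (Q2), since another algorithm may use the layers better. Let $\mathcal E_L(\kappa,\beta)$ be the infimum of the error over all $L$-layer transformers (2), with any width and number of heads.

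**Theorem 2 (Optimal error at depth $L$).** *Let $d\ge2$, $\kappa>1$, $1/2\le\beta\le\gamma$ and $L\ge1$. Then*

$$\tfrac12\,q^{K_L}\le\mathcal E_L(\kappa,\beta)\le5\,q^{K_L}.$$

*The upper bound holds for all $\beta\in[1/2,1)$, using $2K_L^2$ heads and $(4d+1)K_L^2$ memory rows. The lower bound holds already on prompts of a single length $n$, provided that $n>4d$ and $\beta\le\gamma\cos(2\pi d/n)$.*

The two bounds are proved in Appendices A.3 and A.4. The network behind the upper bound runs TD in parallel with several step sizes and discount factors. It returns a fixed linear combination of the results.

**Corollary 1 (Optimal depth).** *Under the assumptions of Theorem 2, let $0<\varepsilon\le1/4$ and*

$$\Lambda=\frac{\sqrt\kappa\,\log(1/\varepsilon)}{1-\beta}.$$

*The least depth at which the error can be at most $\varepsilon$ lies between $\log_3(\Lambda/2)$ and $\lceil\log_3(6\Lambda+1)\rceil$. The weights in Theorem 1 of Wang et al. (2025a) need at least $\Lambda/4$ layers, for every choice of the matrices $C_l$.*

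The proof is in Appendix A.5.

**Narrow Transformers.** We turn to (Q3). The width in Theorem 2 grows with the depth. At the cost of a few more layers, this growth can be removed.

**Theorem 3 (Optimal depth at small width).** *Let $\kappa>1$, $1/2\le\beta<1$ and $0<\varepsilon\le1/4$. Error at most $\varepsilon$ is attained*

*(a) with two heads and $2d$ memory rows, at depth $\log_3\Lambda+O(1)$;*

*(b) in the original architecture, at depth*

$$\log_3\frac{\kappa^{3/2}\log(\kappa/\varepsilon)}{1-\beta}+O(1).$$

*The implied constants are absolute.*

The proof is in Appendix A.6. For bounded $\kappa$, part (b) and Corollary 1 show that extra heads and width can save only a constant number of layers over the original architecture.

## 6 Transformers Can Speed Up More RL Algorithms

Wang et al. (2025a) also implement three other algorithms at one update per layer. Write $\delta_j=R_{j+1}+\gamma w^\top\phi_{j+1}-w^\top\phi_j$. Each algorithm starts from $w=0$ and repeats $w\leftarrow w+\frac Cn\sum_{j<n}g_j$, with the following increments.

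- **Residual gradient:** $g_j=\delta_j(\phi_j-\gamma\phi_{j+1})$.
- **TD($\lambda$):** $g_j=\delta_j\sum_{i\le j}\lambda^{j-i}\phi_i$. Their mask $M^\lambda$ has $(j,i)$ entry $\lambda^{j-i}$ for context positions $i\le j$, and zeros elsewhere.
- **Average-reward TD:** $\gamma=1$ and $g_j=(\delta_j-\bar r_{j+1})\phi_j$, where $\bar r_j=\frac1j\sum_{i\le j}R_i$. Their network has two heads and reads its output from an extra zero row. The masks are $M$ and a matrix $\bar M$ with $y\bar M=(R_1-\bar r_1,\dots,R_n-\bar r_n,0)$.

**Corollary 2.** *In these architectures for TD($\lambda$) and average-reward TD, $L$ layers can perform exactly $2^L-1$ updates. For symmetric $C$, $L$ layers with one head and $d$ memory rows can perform exactly $K_L$ residual gradient updates.*

The proof is in Appendix A.7.

## 7 Conclusion

We determined the optimal error of in-context TD evaluation by linear transformers up to a constant factor, and the optimal depth up to an additive constant. That depth is logarithmic in the depth required by the known weights.

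Several limitations remain. First, the results concern expressivity. We do not show that pretraining finds these weights. Second, the weights differ across layers and can be large, and we assume exact arithmetic. Third, for the original architecture we do not know whether $2^L-1$ exact updates is the maximum, or whether the loss in $\kappa$ in Theorem 3(b) is necessary. Fourth, the lower bound is specific to linear attention with the mask $M$.

## A Proofs

### A.1 Preliminaries

**Lemma 1.** *The output of an $L$-layer transformer (2) is $\phi^\top\hat w(G)$, where $\hat w$ is a polynomial of degree at most $K_L$ in the entries of $G$.*

*Proof.* By induction, the embedding after $l$ layers is $H_l(G)$ times the unpadded prompt. Here $H_0$ is constant and

$$H_{l+1}=H_l+\sum_hP_{l,h}H_lGH_l^\top Q_{l,h}H_l.$$

Thus $\deg H_{l+1}\le3\deg H_l+1$, which gives $\deg H_l\le K_l$. The last column of the prompt is $(\phi,0,0)$. ∎

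**Registers.** Let $E$ be invertible with last row $(0,\dots,0,1)$. Running weights $(P,Q)$ on $EZ$ is equivalent to running $(E^{-1}PE,\,E^\top QE)$ on $Z$, and the output is the same. We may therefore work with the blocks $(X,U,y)$ or $(U,X',y)$. We may also initialize the memory rows to any fixed linear image of the prompt.

A block of rows is called a *register*. A *complex register* $\mathbf U=U_1+iU_2$ is a pair of real ones. A head with score matrix $\Omega=Z^\top QZ$ can add $VM\Omega/n$ to each register. The *value* $V$ is any fixed linear image of $Z$, chosen separately for each register.

Call a real polynomial *admissible* if it has the form $\pi(\lambda)=c\lambda(1-a\lambda)(1-\bar a\lambda)$, with $c>0$ and $a\in\mathbb C$.

**Lemma 2.** *Let $\mathbf X,\mathbf U$ be complex registers, and let $J$ be a fixed real matrix such that $\Omega=\mathbf X^*J\mathbf U$ is real. Put $N=M\Omega/n$, and let $\pi$ be admissible. One two-head layer can replace the bottom row $y$ by $y(I-N)$ and update the registers so that, with $cJ$ in place of $J$, the new $\Omega$ is real and the new $N$ is $\pi(N)$. One head suffices if $\mathbf X$ and $\mathbf U$ are the same register and $J$ is symmetric.*

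*Proof.* Since $\Omega$ is real, it equals $X_1^\top JU_1+X_2^\top JU_2$. So $\Omega$ and $\Omega^\top$ are score matrices of real heads. The first head writes with value $-y$ to $y$ and with value $-a\mathbf U$ to $\mathbf U$. The second writes with value $-a\mathbf X$ to $\mathbf X$. The new registers are

$$\mathbf U_+=\mathbf U(I-aN),\qquad \mathbf X_+=\mathbf X(I-aM\Omega^\top/n).$$

Hence

$$\mathbf X_+^*(cJ)\mathbf U_+=c(I-\bar a\Omega M/n)\,\Omega\,(I-aN)=c\,\Omega(I-\bar aN)(I-aN).$$

This matrix is real, and multiplying it on the left by $M/n$ gives $\pi(N)$. In the last case of the lemma, $\Omega$ is symmetric and the two register updates coincide. ∎

### A.2 Proof of Theorem 1

For any matrix $C$, let $N=MX^\top C^\top U/n$. Since $\langle X,y-w^\top U\rangle=b-Aw$, we have

$$(y-w^\top U)(I-N)=y-\big(w+C(b-Aw)\big)^\top U.$$

Therefore

$$y(I-N)^k=y-w_k^\top U,\tag{4}$$

and the last entry of this row is $-\phi^\top w_k$.

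**(a)** The first block of $Z_l$ remains $X$. Write $X_l'$ and $y_l$ for the other blocks, and put $U_l=X-X'_l$ and $N_l=2^lMX^\top C^\top U_l/n$. The score matrix of layer $l$ is $-2^lX^\top C^\top U_l$. So (2) reads

$$U_{l+1}=U_l(I-N_l/2),\qquad y_{l+1}=y_l(I-N_l).$$

Thus $N_{l+1}=2N_l-N_l^2$, that is, $I-N_{l+1}=(I-N_l)^2$. It follows that $y_l=y(I-N)^{2^l-1}$, and (4) applies.

**(b)** Start from $\mathbf X=X$, $\mathbf U=U$ and $J=C^\top$. The memory rows hold the imaginary parts. The polynomial

$$1-(1-\lambda)^3=3\lambda(1-\lambda+\lambda^2/3)$$

is admissible, so by Lemma 2 each layer can cube $I-N$. The bottom row after $l$ layers is then $y(I-N)^{1+3+\dots+3^{l-1}}$, and (4) applies.

**(c)** Take $\phi_j=te_1$ and $R_j=t$ for all $j$, and take $\phi=e_1$. Then $G$ is $t^2$ times a fixed matrix, while

$$\phi^\top w_k=\frac{1-(1-\alpha(1-\gamma)t^2)^k}{1-\gamma}$$

has degree $k$ in $t^2$. Lemma 1 gives $k\le K_L$. ∎

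### A.3 Proof of the Lower Bound in Theorem 2

We prove that every polynomial map $\hat w(G)$ of degree at most $K$ satisfies

$$\sup_{\mathcal P(\kappa,\beta)}\|\hat w(G)-w_*\|_\Sigma\ge\frac{q^K}{1-\beta^2}.\tag{5}$$

With Lemma 1 and $1+\beta\le2$, this gives the lower bound. We assume $n>4d$ and $\beta\le\gamma\cos(2\pi d/n)$, and use only prompts of length $n$. This covers every $\beta\in(0,\gamma)$ by taking $n$ large. The case $\beta=\gamma$ follows by continuity, because the classes increase with $\beta$.

Identify the first two feature coordinates with $\mathbb C$. A complex number also denotes the real $2\times2$ matrix of multiplication by it. For real $\theta$, let

$$x=\frac{e^{i\theta}-\rho e^{-i\theta}}{1+\rho},\qquad\text{so that}\quad \kappa^{-1}\le|x|^2\le1.$$

**Claim 1.** *For every $\theta$, there is a trajectory with $S_n=S_0$ and*

$$\Sigma=|x|^2\oplus I_{d-2},\quad B=\beta x^2\oplus0,\quad b=x\oplus0,\quad\langle X',y\rangle=\beta\bar x\oplus0,\quad\langle y,y\rangle=1.$$

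Use the deterministic cycle on $n$ states. Split the integers in $(0,n/2)$ into their residue classes $\mathcal N_1,\dots,\mathcal N_d$ modulo $d$, and let $\mathcal N=\mathcal N_1\cup(-\mathcal N_2)$. Cyclically consecutive elements of $\mathcal N$ modulo $n$ differ by at most $2d$. So the convex hull of $\{e^{2\pi i\nu/n}:\nu\in\mathcal N\}$ contains the disc of radius $\cos(2\pi d/n)$. Choose probabilities $p_\nu$ with

$$\sum_{\nu\in\mathcal N}p_\nu e^{2\pi i\nu/n}=\frac\beta\gamma\cdot\frac x{\bar x}.$$

Let the first two coordinates of $\phi_j$ be

$$z_j=\sqrt2\,|x|\sum_{\nu\in\mathcal N}\sqrt{p_\nu}\,e^{-2\pi i\nu j/n}.$$

No two elements of $\mathcal N$, equal or not, sum to $0$ modulo $n$. Hence the averages of $z_j^2$ and $z_jz_{j+1}$ vanish. The averages of $|z_j|^2$ and $z_j\bar z_{j+1}$ are $2|x|^2$ and $2(\beta/\gamma)x^2$. The real outer product of $z$ and $z'$ is the map $w\mapsto(z\bar z'w+zz'\bar w)/2$. This gives the first blocks of $\Sigma$ and $B$.

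For $3\le k\le d$, choose $\nu<n/4\le\nu'$ in $\mathcal N_k$. Choose $p\in[0,1]$ with $p\cos(2\pi\nu/n)+(1-p)\cos(2\pi\nu'/n)=0$. Let coordinate $k$ of $\phi_j$ be

$$\sqrt{2p}\cos(2\pi\nu j/n)+\sqrt{2(1-p)}\cos(2\pi\nu'j/n).$$

It has mean square $1$ and lag-one moment $0$. Its cross moments with the other coordinates vanish, since the frequencies are disjoint.

Finally, set $R_{j+1}=\phi_j^\top\eta$, where $\eta=\bar x^{-1}\oplus0$. Then $b=\Sigma\eta$, $\langle X',y\rangle=B^\top\eta$ and $\langle y,y\rangle=\eta^\top\Sigma\eta$ have the stated values. This proves Claim 1.

Since also $\langle X',X'\rangle=\gamma^2\Sigma$, these prompts lie in $\mathcal P(\kappa,\beta)$. Every entry of $G$ is a trigonometric polynomial of degree at most $2$ in $\theta$. Let $f(\theta)$ be $x$ times the complex coordinate of $\hat w(G)$. It is a trigonometric polynomial of degree at most $2K+1$.

The complex coordinate of $w_*$ is $1/(\bar x-\beta x)$. With $s=e^{2i\theta}$, we get

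$$\|\hat w-w_*\|_\Sigma\ge|f-F|,\qquad F=\frac x{\bar x-\beta x}=\frac{s-\rho}{(1+\rho\beta)(1-qs)}.$$

**Claim 2.** $\max_\theta|f-F|\ge q^K/(1-\beta^2)$.

For $j\ge1$, the coefficient of $s^j$ in $F$ is

$$q^{j-1}\frac{1-\rho^2}{(1+\rho\beta)^2}=q^{j-1}\frac{1-q^2}{1-\beta^2}.$$

Consider the test function

$$g=\frac{s^{K+1}}{(1-qs)^2}=\sum_{j\ge0}(j+1)q^js^{K+1+j}.$$

Its frequencies in $\theta$ are at least $2K+2$, so it is orthogonal to $f$. The mean of $(F-f)\bar g$ over $\theta$ is therefore

$$\frac{1-q^2}{1-\beta^2}\sum_{j\ge0}(j+1)q^{K+2j}=\frac{q^K}{(1-\beta^2)(1-q^2)}.$$

The mean of $|g|=|1-qs|^{-2}$ is $1/(1-q^2)$. Dividing proves Claim 2, and hence (5). ∎

### A.4 Proof of the Upper Bound in Theorem 2

Write $K=K_L$. We expand $w_*$ in a power series whose $j$-th term has degree at most $j$ in $G$. We then truncate the series with suitable weights and implement the result.

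**Claim 1.** *There are real rational functions $u,v$, depending only on $\kappa$ and $\beta$, with $u(0)=v(0)=0$ and the following property. For every $\lambda\in[1/\kappa,1]$, the function*

$$\Theta_\lambda(s)=\frac{\beta\lambda v(s)}{1-\lambda u(s)}$$

*is analytic on $|s|<1$ and satisfies $|\Theta_\lambda(s)|\le|s|$ and $\Theta_\lambda(q)=\beta$.*

Define

$$h(s)=\frac{s-\rho}{1-\rho s},\qquad\sigma(s)=\frac{(s-\rho)(1-\rho s)}{(1+\rho)^2s},\qquad\psi(s)=k\,\frac{(q-s)(1-qs)}{1-s^2}.$$

Here $k>0$ is chosen so that $\psi(\rho)=1$, which is possible since $0<\rho<q<1$. Note that $h(q)=\beta$. Put

$$u=\frac{\psi-1}{\psi\sigma},\qquad v=\frac h{\beta\psi\sigma}.$$

Both vanish at $0$, because $\sigma$ has a pole there and $\psi(0)\ne0$. With this choice,

$$\Theta_\lambda=\frac{\lambda h}{D},\qquad D=\lambda+\psi\,(\sigma-\lambda).$$

Let $c=\rho/(1+\rho)^2$. Direct expansion gives

$$\sigma-1=-c\frac{(1+s)^2}s,\qquad \sigma-\frac1\kappa=-c\frac{(1-s)^2}s,$$

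$$\psi=\frac k4\left[(1+q)^2\frac{1-s}{1+s}-(1-q)^2\frac{1+s}{1-s}\right].$$

Combining these identities,

$$D=\lambda+\frac k4(1+q)^2(1-\lambda)\frac{1-s}{1+s}+\frac k4(1-q)^2\Big(\lambda-\frac1\kappa\Big)\frac{1+s}{1-s}+kcq\Big(s-\frac1s\Big).$$

The two middle terms have nonnegative real part in the unit disc. So on a circle $|s|=r<1$,

$$\operatorname{Re}D\ge\lambda-kcq(1/r-r).\tag{6}$$

For $r$ close to $1$ this is positive, and $D$ has winding number zero on the circle. Its only pole inside is the simple pole at $0$. By the argument principle, $D$ has exactly one zero in the unit disc, and that zero is simple. It is $\rho$, since $\psi(\rho)=1$ and $\sigma(\rho)=0$.

The zero of $h$ cancels it, so $\Theta_\lambda$ is analytic in the disc, with $\Theta_\lambda(0)=0$. By (6) and the maximum principle, letting $r\to1$, we get $|\Theta_\lambda|\le1$. The Schwarz lemma gives $|\Theta_\lambda(s)|\le|s|$. Finally, $\psi(q)=0$ gives $D(q)=\lambda$, so $\Theta_\lambda(q)=\beta$. This proves Claim 1.

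Define vectors $\omega_j$ by the expansion at $s=0$

$$v(s)\big(I-u(s)\Sigma-v(s)B\big)^{-1}b=\sum_{j\ge1}\omega_js^j.\tag{7}$$

Put $W=\beta^{-1}\Sigma^{-1/2}B\Sigma^{-1/2}$, so that $\|W\|\le1$. Put $\Theta(s)=\beta v\Sigma(I-u\Sigma)^{-1}$. Since $\Sigma$ is symmetric, Claim 1 shows that $\Theta$ is analytic in the disc, with $\|\Theta(s)\|\le|s|$ and $\Theta(q)=\beta I$.

Multiplying the left side of (7) by $\Sigma^{1/2}$ gives

$$v\,(\Sigma^{-1}-uI-\beta vW)^{-1}\Sigma^{-1/2}b=\beta^{-1}(I-\Theta W)^{-1}\Theta\,\Sigma^{-1/2}b.\tag{8}$$

The right side is analytic in the disc and equals $\Sigma^{1/2}w_*$ at $s=q$. Thus $w_*=\sum_{j\ge1}q^j\omega_j$. With $m=K+1$, define

$$\hat w=\sum_{j=1}^K(q^j-q^{2m-j})\,\omega_j,\qquad\text{so that}\qquad w_*-\hat w=q^m\sum_{j\ge1}q^{|j-m|}\omega_j.\tag{9}$$

**Claim 2.** *For a complex matrix $W$ with $\|W\|\le1$, write $(I-\Theta W)^{-1}\Theta=\sum_{j\ge1}c_j(W)s^j$. Then*

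$$\Big\|\sum_{j\ge1}q^{|j-m|}c_j(W)\Big\|\le\frac{2+\beta}{1-\beta}.$$

Each $c_j$ is a polynomial in the entries of $W$. The sum equals $q^{-m}\beta(I-\beta W)^{-1}$ plus such a polynomial, so it is holomorphic near the closed unit ball. Take a singular value decomposition of $W$, and apply the maximum principle to each singular value as a complex variable. This reduces the claim to unitary $W$.

For unitary $W$, the function

$$F(s)=(I+\Theta W)(I-\Theta W)^{-1}=I+2\sum_{j\ge1}c_jWs^j$$

has positive semidefinite Hermitian part in the disc. By the matrix Herglotz theorem, $F(s)=\int\frac{\zeta+s}{\zeta-s}\,d\mu(\zeta)$ for a positive semidefinite matrix measure $\mu$ on the unit circle. Its moments $\mu_j=\int\zeta^{-j}d\mu$ satisfy $\mu_0=I$, $\mu_j=c_jW$ for $j\ge1$, and $\mu_{-j}=\mu_j^*$.

Let $p(\zeta)=\sum_{j\in\mathbb Z}q^{|j|}\zeta^j\ge0$ be the Poisson kernel. Then $\int p\,d\mu$ is the Hermitian part of $F(q)$. Cauchy–Schwarz for the positive measure $p\,d\mu$ gives

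$$\Big\|\sum_{j\in\mathbb Z}q^{|j-m|}\mu_j\Big\|=\Big\|\int\zeta^{-m}p\,d\mu\Big\|\le\Big\|\int p\,d\mu\Big\|\le\|F(q)\|\le\frac{1+\beta}{1-\beta}.$$

The terms with $j\le0$ sum to $q^m\big((I-\beta W)^{-1}\big)^*$, which has norm at most $1/(1-\beta)$. Subtracting them and multiplying on the right by $W^*$ proves Claim 2.

By (8), (9), Claim 2 and $\|\Sigma^{-1/2}b\|\le1$,

$$(1-\beta)\|\hat w-w_*\|_\Sigma\le\frac{2+\beta}\beta\,q^{K+1}\le5q^K.$$

**Claim 3.** *A transformer of the stated size outputs $\phi^\top\hat w$.*

Let $M_{ij}$ be the coefficient of $t^j$ in $(\Sigma+tB)^{i+j}b$. The left side of (7) is $\sum_{k\ge0}v(u\Sigma+vB)^kb$, and its $k$-th term is $O(s^{k+1})$. So $\hat w$ is a linear combination of the $M_{ij}$ with $i+j<K$. The coefficients are real and independent of the prompt.

Let $w^{\alpha,\tau}$ be the result of $K$ updates (1) with $C=\alpha I$ and with $A$ replaced by $\Sigma-\tau B$. Then

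$$w^{\alpha,\tau}=\sum_{k<K}(-1)^k\binom K{k+1}\alpha^{k+1}(\Sigma-\tau B)^kb=\sum_{i+j<K}(-1)^i\binom K{i+j+1}\alpha^{i+j+1}\tau^jM_{ij}.$$

Different pairs $(i,j)$ give different monomials in $(\alpha,\tau)$. Moreover, $w^{\alpha,\tau}/\alpha$ has degree less than $K$ in each variable. Interpolate on a $K\times K$ grid with $\alpha\ne0$. This writes each $M_{ij}$, and hence $\hat w$, as a fixed linear combination of $K^2$ vectors $w^{\alpha,\tau}$.

For each grid point, run the construction of Theorem 1(b) on its own $4d+1$ memory rows with its own two heads, using $X-\tau X'$ in place of $U$. The last entry of its copy of $y$ moves from $0$ to $-\phi^\top w^{\alpha,\tau}$. Let the same heads also add the increments of these copies, with the coefficients of the linear combination, to the bottom row. The output is $\phi^\top\hat w$. ∎

### A.5 Proof of Corollary 1

Let

$$t=\frac{1-q}{1+q}=\frac{1-\beta}{(1+\beta)\sqrt\kappa}\le\frac13.$$

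Then $\log(1/q)=2\operatorname{artanh}t\in[2t,3t]$, so

$$\frac{1-\beta}{\sqrt\kappa}\le\log\frac1q\le\frac{2(1-\beta)}{\sqrt\kappa}.$$

By (5), a polynomial of degree $K$ with error at most $\varepsilon$ must satisfy $q^K\le2\varepsilon\le\sqrt\varepsilon$. Hence $K\ge\Lambda/4$. For a general transformer we may take $K=K_L$, which gives $3^L\ge\Lambda/2$. For the weights of Wang et al. (2025a) we may take $K=L$, since each update (1) raises the degree by at most one.

Conversely, $K_L\ge3\Lambda$ gives $5q^{K_L}\le5\varepsilon^3\le\varepsilon$. ∎

### A.6 Proof of Theorem 3

Let $T_m$ be the Chebyshev polynomial of degree $m$. For a parameter $\kappa>1$, put

$$\xi(\lambda)=\frac{\kappa+1-2\kappa\lambda}{\kappa-1},\qquad r_m(\lambda)=\frac{T_m(\xi(\lambda))}{T_m(\xi(0))}.$$

Then $r_m(0)=1$, and $1-r_1$ is a positive multiple of $\lambda$. Since $T_m(\xi(0))=(\rho^m+\rho^{-m})/2$,

$$|r_m|\le\min\{1,\,2e^{-2m/\sqrt\kappa}\}\quad\text{on }[1/\kappa,1].\tag{10}$$

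With $\tau=T_m(\xi(0))>1$, the identity $T_{3m}=4T_m^3-3T_m$ gives

$$1-r_{3m}=\pi_m(1-r_m),\qquad\pi_m(\lambda)=\lambda\,\frac{4\tau^2\lambda^2-12\tau^2\lambda+12\tau^2-3}{4\tau^2-3}.\tag{11}$$

The quadratic in the numerator has discriminant $48\tau^2(1-\tau^2)<0$. So $\pi_m$ is admissible.

**Proof of (a).** The first stage computes a preconditioner and leaves $y$ unchanged. After $j$ layers, with $m=3^j$, we maintain

$$\mathbf X=f(\Sigma)X,\qquad\mathbf U=f(\Sigma)U,\qquad c_j\lambda|f(\lambda)|^2=1-r_m(\lambda)\quad(\lambda\in\mathbb R).$$

Here $f$ is a fixed complex polynomial and $c_j>0$. Initially $f=1$.

Let $D=c_j|f|^2(\Sigma)$. The matrices $c_j\mathbf X^*\mathbf X=X^\top DX$ and $c_j\mathbf X^*\mathbf U=X^\top DU$ are real, so they are the scores of two heads. Let $a$ be the complex parameter of $\pi_m$. Both heads use the value $-a\mathbf X$. The first writes to $\mathbf X$ and the second to $\mathbf U$. In both registers, this multiplies $f(\Sigma)$ by $I-a\Sigma D=I-a(I-r_m(\Sigma))$. By (11), the invariant holds at $j+1$.

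Stop at $j=\lceil\log_3\sqrt\kappa\rceil$, and set $C=3D/4$. By (10), $\|r_m(\Sigma)\|\le2e^{-2}<1/3$. So $\Delta=C\Sigma$ is symmetric, with $\frac12I\preceq\Delta\preceq I$.

The second stage applies Lemma 2 with $\pi(\lambda)=1-(1-\lambda)^3$, starting from the real score $\frac34c_j\mathbf X^*\mathbf U=X^\top C^\top U$. By (4), $l$ further layers perform $k=K_l$ updates (1) with this $C$.

Let $V=\Sigma^{-1/2}B\Sigma^{-1/2}$. Then

$$\Sigma^{1/2}(I-CA)\Sigma^{-1/2}=\Delta^{1/2}H\Delta^{-1/2},\qquad H=I-\Delta+\Delta^{1/2}V\Delta^{1/2}.$$

For unit vectors $z,z'$, the bound $\|V\|\le\beta$ and Cauchy–Schwarz give

$$|z^\top Hz'|\le\big(z^\top(I-\Delta+\beta\Delta)z\big)^{1/2}\big(z'^\top(I-\Delta+\beta\Delta)z'\big)^{1/2}\le1-\frac{1-\beta}2.$$

Since $w_k-w_*=-(I-CA)^kw_*$, the error is at most $\sqrt2\,e^{-k(1-\beta)/2}$. This is at most $\varepsilon$ for some $l=\log_3\frac{\log(1/\varepsilon)}{1-\beta}+O(1)$. Adding $j$ proves (a).

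**Proof of (b).** Use the registers $(U,X',y)$, and let $t>0$ be a large constant. The first layer has score $X^\top X'$. It writes with value $tU$ to $U$ and with value $ty$ to $y$. The result $Z_1$ has registers

$$U+tA^\top X',\qquad X',\qquad y+tb^\top X'.$$

Its last column is unchanged, because the last column of $X'$ is zero.

Let $E_t=\operatorname{diag}(I_n/t,1)$. Running the later layers on $Z_1$ with each $Q$ divided by $t^2$ gives the same output as running them unchanged on $Z_1E_t$. Let $e$ be the last basis vector of $\mathbb R^{n+1}$. As $t\to\infty$, the registers of $Z_1E_t$ tend to

$$\tilde U=A^\top X'+\phi e^\top,\qquad0,\qquad\tilde y=b^\top X'=w_*^\top\tilde U-(w_*^\top\phi)e^\top.\tag{12}$$

This is the prompt of a noiseless regression problem with solution $w_*$, and its middle register is empty. We first choose the later layers for the input (12).

The singular values of $A=\Sigma^{1/2}(I-V)\Sigma^{1/2}$ lie in $[(1-\beta)/\kappa,\,2]$. By (3), the matrix

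$$\Gamma=\tfrac14\langle\tilde U,\tilde U\rangle=\tfrac14A^\top\langle X',X'\rangle A$$

has spectrum in $[1/\kappa',1]$, where $\kappa'=32\kappa^3/(1-\beta)^2$. From now on, define $r_m$ with parameter $\kappa'$.

Let $\tilde N=M\tilde U^\top\tilde U/(4n)$. Use the empty register as the imaginary part of $\tilde U$. Apply the one-head case of Lemma 2 with the polynomials (11), starting from $N=I-r_1(\tilde N)$, which is a multiple of $\tilde N$. After $j$ layers, the bottom row is $\tilde y\,r(\tilde N)$, where $r=\prod_{l<j}r_{3^l}$.

We have $\tilde U\tilde N=\Gamma\tilde U$, $e^\top\tilde N=0$ and $r(0)=1$. So (12) gives

$$\tilde y\,r(\tilde N)=w_*^\top r(\Gamma)\tilde U-(w_*^\top\phi)e^\top.$$

Hence $\hat w=w_*-r(\Gamma)w_*$. By (10), $\Sigma\preceq I$ and $\|w_*\|\le\sqrt\kappa/(1-\beta)$, the error is at most

$$2\sqrt\kappa\,\exp\big(-2\cdot3^{j-1}/\sqrt{\kappa'}\big).$$

This is at most $\varepsilon/2$ for some $j=\log_3\frac{\kappa^{3/2}\log(\kappa/\varepsilon)}{1-\beta}+O(1)$.

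Finally, fix these $j$ layers. The matrix $\langle Z_1E_t,Z_1E_t\rangle$ is a polynomial in $G$ and $1/t$, and the last column of $Z_1E_t$ does not depend on $t$. As in Lemma 1, the vector $\hat w$ of the whole network is then a polynomial in $G$ and $1/t$. By (3), $G$ is bounded on $\mathcal P(\kappa,\beta)$. So $\hat w$ converges to $w_*-r(\Gamma)w_*$ uniformly on this class as $t\to\infty$. A single finite $t$ therefore gives error at most $\varepsilon$ with $j+1$ layers. ∎

### A.7 Proof of Corollary 2

For TD($\lambda$), identity (4) holds for its iterates with $N=M^\lambda X^\top C^\top U/n$. The recursion in the proof of Theorem 1(a) uses no property of the mask. The same weights therefore give $2^L-1$ updates.

For average-reward TD, let $\bar y=y\bar M$, and let $h_l$ be the output row, so $h_0=0$. Both heads use the score $2^lX^\top C^\top U_l$. The head with mask $\bar M$ writes with value $-y$ to $h_l$. The head with mask $M$ writes with value $-h_l$ to $h_l$ and with value $-U_l/2$ to $U_l$. Define $N_l$ as in Theorem 1(a). Since $\bar yM=\bar y$,

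$$\bar y+h_{l+1}=(\bar y+h_l)(I-N_l),\qquad I-N_{l+1}=(I-N_l)^2.$$

Now apply (4) with $\bar y$ in place of $y$, and note that the last entry of $\bar y$ is zero.

For residual gradient, identity (4) holds for its iterates with $N=MU^\top CU/n$. Apply the one-head case of Lemma 2 with $\mathbf X=\mathbf U=U$, $J=C$ and $\pi(\lambda)=1-(1-\lambda)^3$. The $d$ memory rows hold the imaginary part. As in Theorem 1(b), $L$ layers perform $K_L$ updates. ∎
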